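\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Shadowing on the Poincar\'e sphere for linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear control system with compact convex control range, we determine when controlled chains on the closed Poincar\'e hemisphere are shadowed by true trajectories, with controls that may differ from those of the chain. This holds if and only if the imaginary eigenvalues are controllable and the Lyapunov space of every nonzero exponent is a line. If the control range may then be enlarged by a fixed factor, the optimal accuracy for jumps of size $\delta$ has order $\delta^{1/(\nu+1)}$, where $\nu$ is the size of the largest imaginary Jordan block. Without enlargement a H\"older estimate remains valid, but its exponent depends on the shape of the range. For $\dot x=u$ in the plane with triangular ranges, the optimal exponent takes every value in $(0,1/2]$.
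\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 93C05, 37B65, 37C50

\section{Introduction}

This paper is concerned with approximate trajectories of the linear control system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad u\in\mathcal U=L^\infty(\R,U),
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $U\subset\R^m$ is a compact convex neighborhood of the origin.

Central projection identifies $\R^n$ with the open northern hemisphere of the Poincar\'e sphere, and (\ref{sys}) extends to the equator. Colonius and Santana \cite{CS25} describe this extension by means of controlled chains, that is, trajectories with small jumps, and linearize it at the Lyapunov spaces of the nonzero exponents. We ask whether the chains are close to actual motions. Can every chain with jumps of size $\delta$, however long it is, be followed on the sphere by a trajectory of (\ref{sys}), and how accurately?

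The difficulty lies in the eigenvalues on the imaginary axis. Already for $\dot x=u$, $|u|\le1$, shadowing fails if the control has to be kept, since all points are equilibria for $u=0$. In the Euclidean metric it fails even if the control may be changed, since $\dot x=1+\delta$ outruns all trajectories. On the sphere, the controls act trivially at the equator, so they cannot cancel the jumps there. Nevertheless controllability can take the place of hyperbolicity. The idea is to pull the chain slightly towards the origin. This hardly moves it on the sphere, but it frees a part of the control range, which then pays for the jumps.

Chains on the Poincar\'e sphere were studied by Colonius, Santana, and Viscovini \cite{CSV24}, and on hemispheres by Colonius and Santana \cite{CS24}. These papers determine which points can be joined by chains. Shadowing for control systems has been used under uniform hyperbolicity; cf.\ Colonius and Du \cite{CD01} and the survey by Kawan \cite{Kaw}. Pilyugin and Rieger \cite{PR08} treat contractive set-valued systems. Osipov \cite{Osi} proves shadowing results for Poincar\'e compactifications of differential equations, with errors that decay towards the equator. These results do not cover a nontrivial center subspace. For the classical theory see Pilyugin \cite{Pil99}, and for Lipschitz and H\"older shadowing see Pilyugin and Tikhomirov \cite{PT10} and Tikhomirov \cite{Tik}. Our treatment of the nonzero exponents follows the usual pattern for Morse--Smale flows. The treatment of the center uses ideas from flatness (Fliess, L\'evine, Martin, and Rouchon \cite{FLMR}) and low gain feedback (Lin \cite{Lin}), and a regularization of Whitney type (Stein \cite[Chapter VI]{Ste}).

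Our main results are Theorems \ref{T_main} and \ref{T_shape}. Theorem \ref{T_main} shows that shadowing holds if and only if the imaginary eigenvalues are controllable and all nonzero Lyapunov exponents have one-dimensional Lyapunov spaces. It also gives the exact order $\delta^{1/(\nu+1)}$ of the error when the shadowing control may use $(1+\kappa)U$ with a fixed $\kappa>0$. Here $\nu$ is the size of the largest Jordan block on the imaginary axis. For $\kappa=0$ we obtain a H\"older estimate, whose best exponent we do not determine in general. Theorem \ref{T_shape} computes it for $\dot x=u$ with symmetric ranges and with a family of triangles. In particular, this exponent is not determined by $A$ and $B$. Theorem \ref{T_local} gives shadowing near the central chain control set under the controllability condition alone, and Theorem \ref{T_rep} characterizes shadowing up to time changes.

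Section \ref{S2} introduces pseudotrajectories and adapted coordinates. Section \ref{S3} treats the center, and Section \ref{S4} derives the obstructions and lower bounds. The global theorems are proved in Section \ref{S5}. Section \ref{S6} contains the examples.

\textbf{Notation.} We write $[z]=z/|z|$ for $0\ne z\in\R^{n+1}$, and $[x,1]$ for $[(x,1)]$. The closed northern hemisphere is $\HH=\{(x,r)\in\mathbb S^n\mid r\ge0\}$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\delta$, on the pseudotrajectory, or on its time interval. Differential inequalities hold almost everywhere.

\section{Preliminaries}\label{S2}

\subsection{Pseudotrajectories on the Poincar\'e sphere}

Put $\widehat A(u)(x,r)=(Ax+rBu,0)$. The system induced on $\HH$ is
\[
\dot s=h(s,u):=\widehat A(u)s-\langle s,\widehat A(u)s\rangle s .
\]

\begin{definition}
A $\delta$-pseudotrajectory is an absolutely continuous curve $s:I\to\HH$ on a compact interval such that $|\dot s-h(s,u)|\le\delta$ for some $u\in\mathcal U$. Let $\kappa\ge0$. The curve is $\eps$-shadowed with reserve $\kappa$ if there is a solution $y$ of $\dot y=Ay+Bv$, $v(t)\in(1+\kappa)U$, with
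\[
|[y(t),1]-s(t)|\le\eps\qquad\text{for all }t\in I.
\]
It is $\eps$-shadowed up to a time change if this holds with $y(\phi(t))$ in place of $y(t)$ for a continuous, strictly increasing $\phi$.

We denote by $\sigma_\kappa(\delta)$ the infimum of all $\eps$ such that every $\delta$-pseudotrajectory is $\eps$-shadowed with reserve $\kappa$, without time change. System (\ref{sys}) has the shadowing property if $\sigma_0(\delta)\to0$ for $\delta\to0$.
\end{definition}

The $\delta$-pseudotrajectories are exactly the curves $s=[z]$, where $z=(x,r)\ne0$, $r\ge0$, and
\begin{equation}\label{lift}
\dot x=Ax+rBu+\xi,\qquad \dot r=\eta,\qquad |(\xi,\eta)|\le\delta|z| .
\end{equation}
Indeed, given $s$, take $z=s\exp\int\langle s,\widehat A(u)s\rangle\,dt$. The converse follows by differentiating $[z]$. We also call $z$ a $\delta$-pseudotrajectory. Since $|[z']-[z]|\le2|z'-z|/|z|$, shadowing amounts to finding a function $g>0$ such that $(y,1)-gz$ is small compared with $g|z|$. A change of the scalar product on $\R^n$ changes $\delta$ and $\eps$ by bounded factors only.

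\begin{remark}\label{R_chain}
A controlled $(\delta,1)$-chain consists of pieces of trajectories of duration at least $1$, separated by jumps smaller than $\delta$. At each jump, lift the old and the new piece to vectors of equal norm. Continue both with the new control for one time unit, and pass from the first to the second by linear interpolation. For small $\delta$ this gives a $C\delta$-pseudotrajectory within distance $C\delta$ of the chain. Conversely, restarting the system on a $\delta$-pseudotrajectory after each time unit gives a $(C\delta,1)$-chain within distance $C\delta$. Hence all results below apply to chains as well.
\end{remark}

\subsection{Lyapunov spaces and adapted coordinates}

The Lyapunov space $L(\lambda)$ is the sum of the real generalized eigenspaces for the eigenvalues of $A$ with real part $\lambda$. Let $\Lambda$ consist of these real parts together with $0$. Let $8\beta$ be the least distance between two elements of $\Lambda$, with $\beta=1$ if $\Lambda=\{0\}$. We write $x=x^0+x^h$ and $B=B^0+B^h$ according to $\R^n=L^0\oplus L^h$, where $L^0=L(0)$ may be trivial and $L^h=\bigoplus_{\lambda\ne0}L(\lambda)$. The central subsystem is given by $A^0=A|_{L^0}$ and $B^0$. We will use the following conditions.
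\begin{itemize}
\item[(C)] $\operatorname{rank}[\mu I-A~~B]=n$ for all $\mu\in i\R$.
\item[(S)] For every $0\ne\lambda\in\Lambda$, the space $L(\lambda)$ is a line.
\item[(S$'$)] For every $0\ne\lambda\in\Lambda$, the space $L(\lambda)$ is a line or a plane on which $A$ has nonreal eigenvalues.
\end{itemize}
By the Hautus test, (C) means that $(A^0,B^0)$ is controllable.

On each $L(\lambda)$ write $A=\lambda I+S+N$, where $S$ is semisimple, $N$ is nilpotent, and $SN=NS$. Let $\nu$ be the size of the largest complex Jordan block of $A^0$, with $\nu=0$ if $L^0=\{0\}$. The real Jordan form yields $S$-invariant subspaces $V_j$ with
\[
L^0=V_1\oplus\dots\oplus V_\nu,\qquad NV_j=V_{j+1},\qquad V_{\nu+1}=\{0\}.
\]
We choose the scalar product such that these subspaces and the $L(\lambda)$, $\lambda\neq0$, are mutually orthogonal and $S$ is skew. The component of $x$ in $V_j$ is $x_j$, and $x_0:=0$. Along (\ref{lift}) one has
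\begin{equation}\label{levels}
\Big|\frac{d}{dt}|x_j|\Big|\le C(|x_{j-1}|+|r|)+|\xi| .
\end{equation}
For $z^0=(x^0,r)$ let $\|z^0\|_*=\max\{|r|,\max_j\tau_0^{-j}|x_j|\}$. By (\ref{levels}), we can fix $\tau_0$ so large that
\begin{equation}\label{slow}
\Big|\frac{d}{dt}\|z^0\|_*\Big|\le\frac\beta2\|z^0\|_*+C|\zeta|
\quad\text{whenever}\quad \dot z^0=(A^0x^0+rB^0u,0)+\zeta,\ u\in\mathcal U .
\end{equation}
Here and below we use that the derivative of a finite maximum of locally Lipschitz functions equals, almost everywhere, the derivative of a function attaining the maximum.

For $f\in L^\infty(\R,L^h)$, the equation $\dot e=Ae+f$ has a unique bounded solution $\mathcal Gf$, and
\begin{equation}\label{green}
|\mathcal Gf(t)|\le C\int_\R e^{-4\beta|t-t'|}|f(t')|\,dt' .
\end{equation}
We abbreviate $e_u=\mathcal G(B^hu)$. These functions are uniformly bounded for controls in $(1+\kappa)U$.

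\section{Shadowing near the central chain control set}\label{S3}

In Lemmas \ref{L_mult} and \ref{L_reach}, $(A,B)$ is any controllable pair with $L^0=\R^n$. The first lemma allows us to multiply a trajectory by a scalar function $g$ at a small cost in the control. The essential point is that the cost caused by $g^{(j)}$ involves only $x_1,\dots,x_j$.

\begin{lemma}\label{L_mult}
There are $d\ge1$ and real matrices $P_0,\dots,P_d$, $Q_1,\dots,Q_d$ with $P_0=I$, $P_d=0$, and
\[
P_jA-AP_j+P_{j-1}=BQ_j,\qquad Q_jN^j=0\qquad(1\le j\le d).
\]
Consequently $|Q_jx|\le C\sum_{i\le j}|x_i|$. If $\dot x=Ax+f$ and $g$ is a smooth scalar function, then $y=\sum_{j\ge0}g^{(j)}P_jx$ satisfies
\begin{equation}\label{product}
\dot y=Ay+B\sum_{j\ge1}g^{(j)}Q_jx+\sum_{j\ge0}g^{(j)}P_jf .
\end{equation}
\end{lemma}

\begin{proof}
Choose a complex Jordan basis. Let $f_1,\dots,f_k$ be one of its chains, with eigenvalue $\mu$, $Nf_i=f_{i+1}$, and $Nf_k=0$. Let $f_i^*$ be the corresponding elements of the dual basis. By controllability, $f_1=\sum_i(A-\mu)^iBc_i$ for suitable vectors $c_i$. Since $w+\mu-A$ divides $w^i-(A-\mu)^i$, there are vector polynomials $\tilde p,\tilde q$ with
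\[
f_1=B\tilde q(w)-(w+\mu-A)\tilde p(w).
\]
Define
\[
p(w)=\sum_{i<k}w^if_{k-i}+w^k\tilde p(w)=\sum_ip_iw^i,\qquad q(w)=w^k\tilde q(w)=\sum_{i\ge k}q_iw^i .
\]
Then $(w+\mu-A)p(w)=Bq(w)$, that is, $p_{i-1}+(\mu-A)p_i=Bq_i$. The rows $\ell_i(\zeta)=f_k^*(N+\zeta)^i$ satisfy $\ell_i(\zeta)(A+\zeta-\mu)=\ell_{i+1}(\zeta)$. Hence $P(\zeta)=\sum_ip_i\ell_i(\zeta)$ and $Q(\zeta)=\sum_iq_i\ell_i(\zeta)$ solve
\begin{equation}\label{sylv}
P(\zeta)(A+\zeta)-AP(\zeta)=BQ(\zeta).
\end{equation}
We have $f_k^*N^i=f_{k-i}^*$ for $i<k$ and $f_k^*N^i=0$ for $i\ge k$. Thus $P(0)$ is the projection onto the span of the chain. Moreover, the coefficient $\sum_{i\ge k}\binom ijq_if_k^*N^{i-j}$ of $\zeta^j$ in $Q(\zeta)$ vanishes when multiplied from the right by $N^j$.

Now sum over all chains, take the real parts of the coefficients, and compare powers of $\zeta$ in (\ref{sylv}). This gives the matrices, with $d$ larger than the degrees of $P$ and $Q$. The estimate follows from $\operatorname{im}N^j=\bigoplus_{i>j}V_i$, and (\ref{product}) follows by differentiation.
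\end{proof}

Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

\begin{lemma}\label{L_reach}
For $T\ge1$, $0\le t^*\le2T$, and $x^*\in\R^n$, the point $e^{-At^*}x^*$ can be reached from $0$ in time $T$ with a control bounded by $C|x^*|/T$.
\end{lemma}

\begin{proof}
On $[-T,0]$, the solution $x(t)=e^{A(t-t^*)}x^*$ satisfies $|x_j(t)|\le C|x^*|T^{j-1}$. Apply (\ref{product}) with $f=0$ and $g(t)=\chi(1+t/T)$, noting that $|g^{(j)}|\le CT^{-j}$.
\end{proof}

The next proposition is the core of the paper.

\begin{proposition}\label{P_center}
Assume (C). There is $\gamma\in(0,1]$, with $\gamma=1$ if $\nu=0$, such that the following holds for
\begin{equation}\label{alpha}
\alpha_0=\frac{\gamma}{\nu+1},\qquad\alpha_\kappa=\frac1{\nu+1}\quad(\kappa>0).
\end{equation}
Let $\kappa\ge0$ and $0<\delta<1$, and let $z$ be a $\delta$-pseudotrajectory of the central subsystem with control $u$. Then there are a Lipschitz function $g>0$ and a trajectory $y$ of the central subsystem with control $v(t)\in(1+\kappa)U$ such that
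\begin{equation}\label{central}
|\dot g|\le\eps g,\qquad|(y,1)-gz|+|v-u|\le\eps g|z|,\qquad\eps=C_\kappa\delta^{\alpha_\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
If $\nu=0$, then $z=r$, and we take $g=1/r$ and $v=u$. Let $\nu\ge1$, and write $(A,B)$ for $(A^0,B^0)$. Extend $z$ to $\R$ with $\xi=0$ and $\eta=0$. Put $T=\delta^{-1/(\nu+1)}>1$.

\textit{Step 1: a size and a time scale.} Define
\[
\rho=\max\Big\{r,\max_jT^{-j}|x_j|\Big\}>0,\qquad\tau=\max\Big\{1,\max_j(|x_j|/\rho)^{1/j}\Big\}\in[1,T].
\]
Then
\begin{equation}\label{size}
|x_j|\le\rho\tau^j,\qquad\rho\tau\le|z|\le C\rho\tau^\nu,\qquad0\le\rho-r\le|z|/T .
\end{equation}
For the lower bound on $|z|$, note that $\tau>1$ implies $|x_j|=\rho\tau^j$ for some $j$, while $\tau=1$ implies $\rho=r$. By (\ref{size}) and the choice of $T$,
\[
|(\xi,\eta)|\le C\rho\tau^\nu T^{-\nu-1}\le C\rho/T .
\]
Hence (\ref{levels}) gives $|\frac d{dt}|x_j||\le C\rho\tau^{j-1}$. Differentiating the two maxima, we obtain a constant $C_1\ge1$ with
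\begin{equation}\label{lip}
|\dot\rho|\le C_1\rho/T,\qquad|\dot\tau|\le C_1 .
\end{equation}

\textit{Step 2: the function $g$.} The parameters $\gamma\in(0,1]$ and $b\in[0,1]$ will be chosen in Step 4. Until then, all constants are independent of them. Put
\[
\theta=\frac\tau T\in(0,1],\qquad F(\theta)=\frac{(\theta+b)^\gamma-b^\gamma}{\gamma},\qquad\omega=\theta F'(\theta)=\theta(\theta+b)^{\gamma-1}.
\]
The function $F$ is concave with $F(0)=0$, and
\begin{equation}\label{omega}
\theta/2\le\omega\le1,\qquad\omega\le F(\theta),\qquad\omega\le\gamma F(\theta)+b^\gamma .
\end{equation}
As functions of $\theta$, $\omega$ is increasing and $\omega/\theta$ is nonincreasing. By (\ref{lip}) and (\ref{omega}), the function $f=\log\rho+F(\theta)$ satisfies $|\dot f|\le C\omega/\tau$.

Choose $t_k$, $k\in\mathbb Z$, with $t_{k+1}=t_k+\tau(t_k)/(2C_1)$. This is possible because $t\mapsto t+\tau(t)/(2C_1)$ is an increasing homeomorphism of $\R$. On $[t_k,t_{k+1}]$, both $\tau$ and $\omega$ lie between $1/2$ and $3/2$ times their values at $t_k$. On this interval set
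\[
\tilde f(t)=f(t_k)+\chi\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)\big(f(t_{k+1})-f(t_k)\big).
\]
Then $\tilde f$ is smooth on $\R$, with $|\tilde f-f|\le C\omega$ and $|\tilde f^{(j)}|\le C\omega\tau^{-j}$ for $1\le j\le d$. Since $\omega\le1$, the function $g=e^{-\tilde f}$ satisfies
\begin{equation}\label{g}
|\log(g\rho)+F(\theta)|\le C\omega,\qquad|g^{(j)}|\le Cg\omega\tau^{-j}\quad(1\le j\le d).
\end{equation}

\textit{Step 3: the trajectory.} Let
\[
\bar y=\sum_{j\ge0}g^{(j)}P_jx,\qquad\bar v=gru+\sum_{j\ge1}g^{(j)}Q_jx .
\]
By (\ref{product}), $\dot{\bar y}=A\bar y+B\bar v+R$, where
\[
R=g\xi+\sum_{j\ge1}g^{(j)}P_j(rBu+\xi),\qquad|R|\le Cg\rho\,\omega/\tau .
\]
By controllability there are matrix functions $G,H$ on $[0,1]$, with $H$ bounded, such that $\dot G=AG+BH$, $G(0)=I$, and $G(1)=0$. Then
\[
y(t)=\bar y(t)-\int_0^1G(t')R(t-t')\,dt',\qquad v(t)=\bar v(t)-\int_0^1H(t')R(t-t')\,dt'
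\]
solve $\dot y=Ay+Bv$. By (\ref{lip}) and (\ref{g}), the function $g\rho\omega/\tau$ changes at most by a bounded factor on intervals of length $1$. So both integrals are bounded by $Cg\rho\omega/\tau$. Lemma \ref{L_mult} and (\ref{size}) give $|Q_jx|\le C\rho\tau^j$. We conclude that
\begin{equation}\label{dev}
|v-gru|\le Cg\rho\,\omega,\qquad|y-gx|\le Cg|z|\,\omega/\tau .
\end{equation}

\textit{Step 4: admissibility and accuracy.} Recall that $0\le r\le\rho$ and that $U$ is a convex neighborhood of $0$. By (\ref{dev}) and (\ref{g}) there is $C_2\ge1$, independent of $\gamma$ and $b$, with
\[
v\in g\rho(1+C\omega)U\subset e^{C_2\omega-F(\theta)}U .
\]
Choose $\gamma=1/C_2$. Then (\ref{omega}) yields $C_2\omega-F(\theta)\le b^\gamma/\gamma$. Take $b=0$ if $\kappa=0$, and otherwise take $b\in(0,1]$ with $b^\gamma/\gamma\le\log(1+\kappa)$. In both cases $v(t)\in(1+\kappa)U$.

Since $\omega\le F(\theta)\le1/\gamma$, (\ref{g}) implies $|1-g\rho|\le Cg\rho F(\theta)$. With (\ref{size}) this gives
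\[
|1-gr|\le Cg|z|\big(F(\theta)/\tau+1/T\big).
\]
By (\ref{omega}) and concavity,
\[
\frac1{2T}\le\frac\omega\tau\le\frac{F(\tau/T)}{\tau}\le F(1/T).
\]
Together with (\ref{g}), (\ref{dev}), and $\rho\le|z|/\tau$, this proves the inequalities in (\ref{central}) with $\eps=CF(1/T)$. Finally, $F(1/T)=T^{-\gamma}/\gamma$ if $b=0$, and $F(1/T)\le b^{\gamma-1}/T$ if $b>0$.
\end{proof}

We return to an arbitrary matrix $A$ and put
\[
\HH_M=\{(x,r)\in\HH\mid|x^h|\le M|(x^0,r)|\}.
\]
The chain control set of (\ref{sys}) is the sum of $L^0$ and a compact set; cf.\ \cite[Theorem 3]{CS25}. Thus, for large $M$, the set $\HH_M$ is a neighborhood in $\HH$ of the closure of its image, which is the central chain control set.

\begin{theorem}\label{T_local}
Assume (C), and let $M>0$ and $\kappa\ge0$. Then every $\delta$-pseudotrajectory in $\HH_M$, $0<\delta\le1$, is $C\delta^{\alpha_\kappa}$-shadowed with reserve $\kappa$.
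\end{theorem}

\begin{proof}
We may assume that $\delta$ is small. Since $|z|\le C|z^0|$, the curve $z^0=(x^0,r)$ is a $C\delta$-pseudotrajectory of the central subsystem. Proposition \ref{P_center} provides $g$, $y^0$, $v$, and $\eps=C\delta^{\alpha_\kappa}$. Replace $z$ by $gz$, which is a $C\eps$-pseudotrajectory. With $W=\|z^0\|_*$ we then have
\[
|(y^0,1)-z^0|+|v-u|\le C\eps W,\qquad|\dot W|\le2\beta W,
\]
the latter by (\ref{slow}). Let $f=B^h(v-ru)-\xi^h$ on $I$ and $f=0$ elsewhere. Then $|f|\le C\eps W$ on $I$, and (\ref{green}) gives $|\mathcal Gf|\le C\eps W$ there. The curve $y=y^0+x^h+\mathcal Gf$ solves $\dot y=Ay+Bv$, and $|(y,1)-z|\le C\eps|z|$.
\end{proof}

\section{Obstructions and lower bounds}\label{S4}

Two observations will be used repeatedly. If $[y,1]$ is within $\eps$ of the equator, then $|(y,1)|\ge1/\eps$. Furthermore, for $\lambda\ne0$ the component in $L(\lambda)$ of a trajectory $y$ with control in $(1+\kappa)U$ has the form
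\begin{equation}\label{free}
y^\lambda(t)=e^{At}y^*+O(1),\qquad y^*\in L(\lambda),
\end{equation}
with a uniform bound on the remainder, since $y^h-e_v$ solves the uncontrolled equation.

\begin{proposition}\label{P_obst}
Let $\kappa\ge0$.

(i) If (C) or (S$'$) fails, there is $\eps>0$ such that for every $\delta>0$ some $\delta$-pseudotrajectory is not $\eps$-shadowed with reserve $\kappa$, even up to a time change. If (C) fails, it can be chosen in $\HH_M$ for all $M>0$.

(ii) If (S) fails, then $\inf_{\delta>0}\sigma_\kappa(\delta)>0$.
\end{proposition}

\begin{proof}
(i) Suppose that (C) fails. There is a complex row $\ell\ne0$ with $\ell A=\mu\ell$, $\mu\in i\R$, and $\ell B=0$. Then $|\ell y(t)|$ is constant along every trajectory. Since $\ell$ vanishes on $L^h$, there is $x^*\in L^0$ with $|\ell x^*|=1$. Lemma \ref{L_reach}, applied to the pair $(A^0,I)$ with large $T$, gives a solution of $\dot x=Ax+\xi$ in $L^0$ with $|\xi|\le\delta$ that leads from $0$ to $x^*$. The pseudotrajectory $(x,1)$ lies in every $\HH_M$. A shadowing trajectory would start near $0$ and end near $x^*$, which is impossible for small $\eps$.

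Suppose that (S$'$) fails for $\lambda$. Then $L(\lambda)$ is the orthogonal sum of two nonzero $S$-invariant subspaces $E_+$ and $E_-$. The quadratic form $q(x_++x_-)=|x_+|^2-|x_-|^2$ is invariant under $e^{St}$. Hence
\[
e^{-2\lambda t}q(e^{At}y^*)=q(e^{Nt}y^*)
\]
is a polynomial in $t$ of degree less than $2n$.

The flow induced by $A$ on the projective space of $L(\lambda)$ is chain transitive; see Colonius and Kliemann \cite[Section 4.1]{CK14}. By Remark \ref{R_chain}, for all $\delta,\eps>0$ there is therefore a $\delta$-pseudotrajectory in the equator that comes within $\eps$ of $E_+$ and $E_-$ alternately, $2n+1$ times. Suppose that $y$ $\eps$-shadows it up to a time change. At the corresponding times $y$ is large and its direction is close to $E_\pm$. For small $\eps$, (\ref{free}) shows that the polynomial changes sign $2n$ times. This is a contradiction.

(ii) By (i) we may assume that $L(\lambda)\cong\mathbb C$ for some $\lambda\ne0$, with $A$ acting as $\lambda+i\omega_\lambda$. Consider $z(t)=(e^{(\lambda+i\omega_\lambda+i\delta)t},0)$ on $[0,\pi/\delta]$. By (\ref{free}), $\eps$-shadowing with small $\eps$ forces $y^*/|y^*|$ to be within $C\eps$ of $e^{i\delta t}$ for all $t$ in this interval. This is impossible.
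\end{proof}

The lower bound comes from a pseudotrajectory that reaches infinity too early.

\begin{proposition}\label{P_lower}
Assume (C) and (S), and let $\kappa\ge0$. Then $\sigma_\kappa(\delta)\ge c\,\delta^{1/(\nu+1)}$ for $0<\delta\le1$.
\end{proposition}

\begin{proof}
By monotonicity it suffices to consider small $\delta$.

Let $\nu\ge1$, and choose a unit vector $x^*\in V_1$ with $N^{\nu-1}x^*\ne0$. For $T\ge1$ put
\[
x^0(t)=c_0Te^{A(t-2T)}x^*,\qquad0\le t\le2T .
\]
By Lemma \ref{L_reach} we can fix $c_0>0$, independent of $T$, such that $x^0$ extends to $[-T,2T]$ as a trajectory of the central subsystem with $x^0(-T)=0$ and with a control $u\in\mathcal U$ that vanishes outside $[-T,0]$. Let $r=1$ on $[-T,0]$, $r=1-t/T$ on $[0,T]$, and $r=0$ on $[T,2T]$. Put $z=(x^0+re_u,r)$.

The error in (\ref{lift}) is $(\dot re_u,\dot r)$. It vanishes outside $[0,T]$. On $[0,T]$ it is bounded by $C/T$, while $|z|\ge|x^0_\nu|\ge cT^\nu$. Thus $z$ is a $\delta$-pseudotrajectory for $T=C\delta^{-1/(\nu+1)}$.

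Suppose that $y$ $\eps$-shadows it, with $\eps$ small. Then $|y(-T)|\le C$. The component $y_1\in V_1$ satisfies $|\frac d{dt}|y_1||\le C$, so $|y_1(2T)|\le CT$. On the other hand, $[z(2T)]=(x^*,0)$ implies $|y_1(2T)|\ge(1-\eps)/\eps$. Hence $\eps\ge c/T$.

Let $\nu=0$. Take a unit eigenvector $x^*$ for a real eigenvalue $\lambda\ne0$, and put $r^*=\delta/|\lambda|$. Then $z(t)=e^{\lambda t}(x^*,r^*)$ is a $\delta$-pseudotrajectory with $u=0$. If $y$ shadows it with $\eps\le r^*/4$, then $\langle y(t),x^*\rangle$ stays in $[1/(2r^*),2/r^*]$. For small $\delta$, (\ref{free}) excludes this on an interval of length $3/|\lambda|$.
\end{proof}

\section{Global shadowing}\label{S5}

In this section we join the central estimate to the passages near the other Lyapunov spaces. Let $z$ satisfy (\ref{lift}) on $I$, and put $e=e_u$. For $0\ne\lambda\in\Lambda$, let $z^\lambda$ be the component of $x^h-re$ in $L(\lambda)$. As before, $z^0=(x^0,r)$. These are coordinates adapted to the Selgrade bundles of \cite{CS25}. They satisfy
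\begin{equation}\label{dec}
\dot z^0=(A^0x^0+rB^0u,0)+\zeta^0,\qquad\dot z^\lambda=Az^\lambda+\zeta^\lambda\quad(\lambda\ne0),
\end{equation}
where all $|\zeta^\lambda|\le C\delta|z|$. Put $w_0=\|z^0\|_*$, $w_\lambda=|z^\lambda|$ for $\lambda\ne0$, and $W=\max_{\lambda\in\Lambda}w_\lambda$. Since $e$ is uniformly bounded, $c|z|\le W\le C|z|$.

\begin{lemma}\label{L_order}
Assume (S$'$), and let $\delta$ be small. Then $I$ is the union of consecutive compact intervals $J_\lambda=[t_\lambda^-,t_\lambda^+]$, $\lambda\in\Lambda$, arranged in increasing order of $\lambda$ and possibly reduced to points, such that in the interior of $J_\lambda$
\[
W=w_\lambda,\qquad|\dot W/W-\lambda|\le\beta .
\]
\end{lemma}

\begin{proof}
For $\lambda\ne0$, the map $A-\lambda I$ is skew on $L(\lambda)$. Together with (\ref{slow}) this gives $|\dot w_\lambda-\lambda w_\lambda|\le\beta W$ for all $\lambda\in\Lambda$.

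Fix $\mu\in\Lambda$ with $\mu>\min\Lambda$, and put $w^+=\max_{\lambda\ge\mu}w_\lambda$ and $w^-=\max_{\lambda<\mu}w_\lambda$. Then $\dot w^+\ge\mu w^+-\beta W$ and $\dot w^-\le(\mu-8\beta)w^-+\beta W$. Where $w^+\le w^-$ we have $W=w^-$, and hence
\[
\frac d{dt}(w^+-w^-)\ge\mu(w^+-w^-).
\]
So $w^+-w^-$ cannot become negative once it is nonnegative. It follows that the function $t\mapsto\max\{\lambda\mid w_\lambda(t)=W(t)\}$ is nondecreasing. Its intervals of constancy give the $J_\lambda$.
\end{proof}

\begin{proposition}\label{P_global}
Assume (C) and (S$'$), and let $\kappa\ge0$. Every $\delta$-pseudotrajectory, $0<\delta\le1$, is $C\delta^{\alpha_\kappa}$-shadowed with reserve $\kappa$ up to a Lipschitz time change $\phi$ with $|\dot\phi-1|\le C\delta$. Under (S) one can take $\phi=\mathrm{id}$.
\end{proposition}

\begin{proof}
We may assume that $\delta$ is small. Put $\eps=\delta^{\alpha_\kappa}\ge\delta$. For $\lambda\ne0$ identify $L(\lambda)$ with $\R$ or $\mathbb C$, where $A$ acts as $\lambda$ or $\lambda+i\omega_\lambda$ with $\omega_\lambda\ne0$. In the interior of $J_\lambda$ we have $|\zeta^\lambda/z^\lambda|\le C\delta$.

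\textit{Step 1: the time change.} Let $\dot\phi=1+\operatorname{Im}(\zeta^\lambda/z^\lambda)/\omega_\lambda$ in the interior of those $J_\lambda$, $\lambda\ne0$, for which $L(\lambda)$ is a plane, and let $\dot\phi=1$ elsewhere on $\R$. Express $z$, $u$, $e$, the $z^\lambda$, and $W$ in the new time $\phi(t)$, keeping the notation. Then (\ref{dec}) holds with errors bounded by $C\delta W$, and $\zeta^\lambda/z^\lambda$ is real in the interior of $J_\lambda$ for all $\lambda\ne0$. The bounded function $e$ now solves $\dot e=Ae+B^hu+O(\delta)$, so $|e-e_u|\le C\delta$ by (\ref{green}). Under (S) this step is void.

\textit{Step 2: the scaling.} If $J_0$ has nonvoid interior, then $z^0$ is a $C\delta$-pseudotrajectory of the central subsystem on $J_0$, and Proposition \ref{P_center} provides $g$, $y^0$, and $v$ there. If $J_0$ is a point, put $g=1/(r+\delta W)$, $y^0=gx^0$, and $v=u$ at this point. Extend $g$ continuously to $I$ by $\dot g/g=-\zeta^\lambda/z^\lambda$ in the interior of $J_\lambda$, $\lambda\ne0$. Then $|\dot g|\le C\eps g$ on $I$.

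Multiply $z$, the $z^\lambda$, and $W$ by $g$, again keeping the notation. Now (\ref{dec}) holds with errors bounded by $C\eps W$, and $\zeta^\lambda=0$ in the interior of $J_\lambda$ for $\lambda\ne0$. Furthermore,
\begin{equation}\label{onJ0}
|(y^0,1)-z^0|+|v-u|\le C\eps W\qquad\text{on }J_0 .
\end{equation}
In the interior of each $J_\lambda$ we still have $|\dot W/W-\lambda|\le2\beta$. The ordering of the intervals therefore implies, for $t,t'\in I$,
\begin{align}
e^{\lambda(t-t')}W(t')&\le e^{-6\beta|t-t'|}W(t)&&\text{if }t\ge t'\ge t_\lambda^+\text{ or }t\le t'\le t_\lambda^-,\label{out}\\
W(t')&\le e^{2\beta|t-t'|}W(t)&&\text{if }t'\in J_0 .\label{in}
\end{align}

\textit{Step 3: the trajectory.} Put $v=u$ outside $J_0$, and continue $y^0$ to $I$ as a trajectory of the central subsystem. Outside $J_0$, the difference $D=(y^0,1)-z^0$ solves the first equation in (\ref{dec}) with $-\zeta^0$ in place of $\zeta^0$. By (\ref{slow}),
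\[
\Big|\frac d{dt}\|D\|_*\Big|\le\beta\|D\|_*+C\eps W .
\]
Gronwall's inequality, (\ref{onJ0}), and (\ref{out}) for $\lambda=0$ give $|D|\le C\eps W$ on all of $I$. In particular, $|1-r|\le C\eps W$.

For $\lambda\ne0$, let $\tilde y^\lambda$ be the solution of the uncontrolled equation that coincides with $z^\lambda$ on $J_\lambda$. Variation of constants and (\ref{out}) give $|\tilde y^\lambda-z^\lambda|\le C\eps W$ on $I$. The curve
\[
y=y^0+e_v+\sum_{\lambda\ne0}\tilde y^\lambda
\]
solves $\dot y=Ay+Bv$, and
\[
y^h-x^h=\sum_{\lambda\ne0}(\tilde y^\lambda-z^\lambda)+(e_v-e_u)+(1-r)e_u+r(e_u-e).
\]
Since $v-u$ vanishes outside $J_0$, the estimates (\ref{green}), (\ref{onJ0}), and (\ref{in}) yield $|e_v-e_u|\le C\eps W$. The other terms have been estimated above. Hence $|(y,1)-z|\le C\eps|z|$ on $I$.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{T_main}
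Consider the linear control system (\ref{sys}) on the Poincar\'e sphere.

(i) The shadowing property holds if and only if (C) and (S) are satisfied. If one of these conditions fails, then $\inf_{\delta>0}\sigma_\kappa(\delta)>0$ for every $\kappa\ge0$.

(ii) Assume (C) and (S). For every $\kappa>0$ there are $c,C>0$ with
\[
c\,\delta^{1/(\nu+1)}\le\sigma_\kappa(\delta)\le C\,\delta^{1/(\nu+1)},\qquad0<\delta\le1 .
\]
Without reserve, there are $c,C,\alpha_0>0$ with $c\,\delta^{1/(\nu+1)}\le\sigma_0(\delta)\le C\delta^{\alpha_0}$ for $0<\delta\le1$.

(iii) A Lipschitz estimate $\sigma_0(\delta)\le C\delta$ holds if and only if $A$ is hyperbolic and satisfies (S).
\end{theorem}

\begin{proof}
Assertions (i) and (ii) follow from Propositions \ref{P_obst}, \ref{P_lower}, and \ref{P_global}. If $A$ is hyperbolic, then (C) holds, $\nu=0$, and $\alpha_0=1$. Conversely, a Lipschitz estimate implies (C) and (S) by (i), and then $\nu=0$ by the lower bound in (ii).
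\end{proof}

\begin{theorem}\label{T_rep}
The following are equivalent for system (\ref{sys}).

(i) For every $\eps>0$ there is $\delta>0$ such that every $\delta$-pseudotrajectory is $\eps$-shadowed without reserve, up to a time change.

(ii) Conditions (C) and (S$'$) hold.

\noindent In this case the upper bounds of Theorem \ref{T_main}(ii) hold with time changes satisfying $|\dot\phi-1|\le C\delta$.
\end{theorem}

\begin{proof}
Combine Propositions \ref{P_obst}(i) and \ref{P_global}.
\end{proof}

\begin{remark}
Every solution of $\dot x=Ax+Bu+f(t,x,u)$ with $|f|\le\delta\sqrt{1+|x|^2}$ yields a $\delta$-pseudotrajectory $(x,1)$. Under (C) and (S), Theorem \ref{T_main} thus bounds the effect of model errors of linear growth on the set of trajectories, in the spherical metric and independently of the horizon. The shadowing control constructed above may depend on the future of the pseudotrajectory.
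\end{remark}

\section{Examples and the shape of the control range}\label{S6}

\begin{example}
Consider the three-dimensional systems in \cite[Section 6]{CS25}. For $A=\operatorname{diag}(2,1,-1)$, Lipschitz shadowing holds. For the eigenvalues $1\pm i$ and $-1$, shadowing holds only up to time changes. For a Jordan block of size two at $1$ together with the eigenvalue $-1$, it fails even up to time changes. By contrast, the chain of $n$ integrators has the shadowing property, and $\sigma_\kappa(\delta)$ is of exact order $\delta^{1/(n+1)}$ for every $\kappa>0$.
\end{example}

One might expect that the reserve in Theorem \ref{T_main}(ii) can be removed. We show that this is false already for
\begin{equation}\label{int}
\dot x=u,\qquad u(t)\in U\subset\R^n ,
\end{equation}
where $\nu=1$ and the standard scalar product is used. The following lemma gives upper bounds.

\begin{lemma}\label{L_int}
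Let $\|\cdot\|$ be a norm on $\R^n$, and let $\gamma_0\in(0,1]$ and $\omega_0>0$. Suppose that
\begin{equation}\label{cond}
u-\omega\,\ell(u)\,x\in(1+\omega/\gamma_0)U
\end{equation}
whenever $u\in U$, $0\le\omega\le\omega_0$, $\|x\|=1$, and $\ell$ is a linear functional of norm $1$ with $\ell(x)=1$. Then system (\ref{int}) satisfies $\sigma_0(\delta)\le C_\gamma\delta^{\gamma/2}$ for $0<\delta\le1$ and every $\gamma\in(0,\gamma_0)$.
\end{lemma}

\begin{proof}
Let $z=(x,r)$ be a $\delta$-pseudotrajectory. Put
\[
T=\delta^{-1/2},\quad\rho=\max\{r,\|x\|/T\},\quad X=x/\rho,\quad\tau=\max\{1,\|X\|\},\quad\theta=\tau/T\le1 .
\]
As in Step 1 of the proof of Proposition \ref{P_center}, we have $|\xi|+|\dot\rho|\le C\rho/T$, $\rho\tau\le C|z|$, and $0\le\rho-r\le C|z|/T$. Hence
\[
\dot X=\frac r\rho u+\frac\xi\rho-\frac{\dot\rho}\rho X\in(1+C_1\theta)U .
\]
Let $F(\theta)=\omega_0\log(1+K\theta^\gamma)$, with $K$ so large that $(1-\gamma/\gamma_0)F(1)\ge C_1$. This function is concave, and $\omega:=\theta F'(\theta)$ satisfies $\omega\le\min\{\omega_0,\gamma F(\theta)\}$.

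Put $y=e^{-F(\theta)}X$. Almost everywhere on $\{\|X\|>1\}$ we have $\dot\tau=\ell(\dot X)$, where $\ell$ is a norming functional for $X(t)$, and therefore
\[
e^{F(\theta)}\dot y=\dot X-\omega\,\ell(\dot X)\frac X{\|X\|}\in(1+C_1\theta)(1+\omega/\gamma_0)U .
\]
The inclusion for $e^{F(\theta)}\dot y$ also holds almost everywhere on $\{\|X\|\le1\}$, where $\dot\tau=0$. By concavity, $C_1\theta+\omega/\gamma_0\le F(\theta)$. Thus $\dot y\in U$.

Finally, $(y,1)$ is a positive multiple of $(x,\rho e^{F(\theta)})$, and
\[
|\rho e^{F(\theta)}-r|\le C|z|\big(F(\theta)/\tau+1/T\big)\le C|z|\big(F(1/T)+1/T\big)\le C|z|T^{-\gamma}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T_shape}
Consider system (\ref{int}).

(i) If $U=-U$, then $\displaystyle\lim_{\delta\to0}\frac{\log\sigma_0(\delta)}{\log\delta}=\frac12$.

(ii) Let $n=2$ and $a\ge3$, and let $U$ be the triangle with vertices $(1,1)$, $(1,-a)$, and $(-a,1)$. Then
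\[
\lim_{\delta\to0}\frac{\log\sigma_0(\delta)}{\log\delta}=\frac1{a-1}.
\]
In particular, every number in $(0,1/2]$ occurs as this limit.
\end{theorem}

\begin{proof}
(i) The norm with unit ball $U$ satisfies (\ref{cond}) with $\gamma_0=1$. Now use Lemma \ref{L_int} and Proposition \ref{P_lower}.

(ii) \textit{Upper bound for $\sigma_0$.} In this proof $x_1,x_2$ denote the coordinates of $x$. We have $U=\{p_1,p_2,p_3\le1\}$, where
\[
p_1(x)=x_1,\qquad p_2(x)=x_2,\qquad p_3(x)=-\frac{x_1+x_2}{a-1}.
\]
We verify (\ref{cond}) for $\gamma_0=2/(a-1)$ and the norm of the scalar product
\[
(x|y)=x_1y_1+x_2y_2+(x_1y_2+x_2y_1)/a .
\]
Here $\ell(u)=(x|u)$, and by linearity it suffices to consider the vertices $u$. For a vertex, either $p_i(u)<0$ or $p_i(u)=1$. In the first case the inequality for $p_i$ holds if $\omega_0$ is small. In the second case we need
\begin{equation}\label{quad}
-(x|u)\,p_i(x)\le\frac{a-1}2\|x\|^2 .
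\end{equation}
Up to interchanging $x_1$ and $x_2$, the left-hand side is one of
\[
(a-1/a)\,x_1x_2,\qquad-(1+1/a)\,x_1(x_1+x_2).
\]
For the first expression, (\ref{quad}) follows from $\|x\|^2\ge(2+2/a)x_1x_2$. For the second, use $-x_1(x_1+x_2)\le x_2^2/4$ and $\|x\|^2\ge(1-a^{-2})x_2^2$. This gives the bound $\frac a{4(a-1)}\|x\|^2$, which suffices for $a\ge3$. Lemma \ref{L_int} now shows that $\sigma_0(\delta)\le C_\alpha\delta^\alpha$ for every $\alpha<1/(a-1)$.

\textit{Lower bound for $\sigma_0$.} We let a pseudotrajectory run outwards too fast and then return on an exact zigzag, along which a shadowing trajectory can make up its lag only slowly. Fix $q\in(0,1)$; the constants may depend on $q$. Put
\[
\mu=\frac{1+aq}{a+q}\in(q,1),\qquad L=\delta^{-1/2},\qquad
X_k=\begin{cases}L\mu^k(1,q),&k\text{ even},\\ L\mu^k(q,1),&k\text{ odd}.\end{cases}
\]
The curve
\[
z(t)=\big(L\sin(t/L)\,(1,q),\ \cos(t/L)\big),\qquad0\le t\le t_0:=\pi L/4,
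\]
is a $\delta$-pseudotrajectory with control $(1,q)\in U$. It leads from $[0,1]$ to $[X_0,1]$. The control $(-a,1)$ for even $k$, and $(1,-a)$ for odd $k$, steers $X_k$ to $X_{k+1}$ in time $L\mu^k(\mu-q)$. Continue $z$ in this way up to $X_{k^*}$, where $k^*$ is maximal with $L\mu^{k^*}\ge1$. Let $t_k$ be the time of arrival at $X_k$.

Suppose that $y$ $\eps$-shadows this curve without reserve, with $\eps$ small. There are $g_k>0$ with
\[
|(y(t_k),1)-g_k(X_k,1)|\le\eps g_k|(X_k,1)| .
\]
Hence each coordinate of $y(t_k)$ equals the corresponding coordinate of $g_kX_k$ up to a factor $1+O(\eps)$. Both coordinates of $\dot y$ are at most $1$. Since $|y(0)|\le C\eps$, it follows that $g_0\le\pi/4+C\eps\le4/5$.

On $[t_k,t_{k+1}]$, one coordinate of the zigzag increases with speed $1$ from $qL\mu^k$ to $L\mu^{k+1}$. Comparison with the same coordinate of $y$ gives
\[
\mu g_{k+1}(1-C\eps)-qg_k(1+C\eps)\le\mu-q .
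\]
For small $\eps$, induction shows that $g_k\le2$, and then
\[
1-g_{k+1}\ge\frac q\mu(1-g_k)-C\eps .
\]
Since $q/\mu<1$, we obtain $1-g_{k^*}\ge\frac15(q/\mu)^{k^*}-C\eps$. On the other hand, $|X_{k^*}|\le C$, so the last coordinate on the sphere yields $|1-g_{k^*}|\le C\eps$. Therefore
\[
\eps\ge c\,(q/\mu)^{k^*}\ge c\,L^{-\gamma_q}=c\,\delta^{\gamma_q/2},\qquad\gamma_q=\frac{\log q}{\log\mu}-1 .
\]
For $q\to1$ we have $\log\mu/\log q\to(a-1)/(a+1)$, and hence $\gamma_q\to2/(a-1)$. Together with the upper bound this proves the assertion.
\end{proof}

\end{document}
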